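\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pim}{\bar\pi}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Optimal Demand Response with\\
Self-Reported Baselines and Fully Informed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demand response (DR) aggregator pays consumers for using less electricity than a baseline that only they know. The self-reported baseline mechanism of Muthirayan, Kalathil, Poolla and Varaiya elicits baselines and marginal utilities in dominant strategies when utilities are piecewise linear and part of the selection rule is hidden. We give a mechanism that publishes all its rules, needs no prior, and makes truthful reporting strictly dominant for all concave utilities with bounded slope and bounded demand. Agents are risk neutral, are drawn independently from one population, and report as they are enrolled. In the piecewise linear model, the mechanism meets the reduction target $D$ with probability one at an expected cost of $\phi^*+O(D^{-1/2})$ per kWh, for an explicit $\phi^*$. In that model no Bayesian mechanism costs less than $\phi^*$, provided participation is voluntary and a vacant home gains no more than an occupied one. Under the same conditions, no prior-free mechanism that surely meets the target has a better worst-case rate. For concave utilities the delivery and cost guarantees persist whenever $\phi^*$ is finite. A second mechanism, with nonlinear menus, approaches the least cost in the same class of mechanisms as $D\to\infty$, for every concave population on which that cost is finite.
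\end{abstract}

\section{Introduction}

On a few days each year, the last units of electricity cost far more to supply than consumers pay for them. DR programs allow a utility to buy a reduction in load instead. An aggregator promises a fixed reduction, enrolls consumers, or \emph{agents}, and rewards them for curtailing during announced events.

A meter shows what an agent used. It does not show the \emph{baseline}, which is what the agent would otherwise have used. Rewards tied to a baseline invite agents to inflate it, and they may pay an empty house for doing nothing. Muthirayan, Kalathil, Poolla and Varaiya \cite{MKPV} proposed to ask agents for their baselines, call on them at random, and penalize uncalled agents who consume less than they reported.

Their main theorem \cite[Thm.~4]{MKPV} states that their self-reported baseline mechanism (SRBM) is truthful in dominant strategies and meets the target. It leaves three issues open. First, agents must not know how they are sorted into groups; a variant for informed agents \cite[Thm.~7]{MKPV} comes with no cost bound. Second, the cost bound for SRBM does not match the proposed benchmark. Third, utilities must be deterministic and piecewise linear with one kink.

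\subsection{Our Contributions}

We consider risk-neutral, independently drawn agents whose concave utilities have bounded slope and bounded demand. Enrollment is sequential, as in the cost analysis of \cite{MKPV}.

\emph{Incentives.} We give a prior-free mechanism under which truthful reporting is strictly dominant for agents who know every rule (Theorem~\ref{th:main}). In the model of \cite{MKPV} it keeps the other guarantees of SRBM: curtailing agents give up their whole discretionary load, all others consume their baselines, no penalty is collected, and the target is met.

\emph{Cost.} In that model, with retail price $e$, recruitment cost $c$ per agent and event, baseline $b$, and marginal utilities distributed according to $F$, the least cost per kWh tends to
\begin{equation}\label{eq:std}
\phi^*=\min_{p>e}\Big\{p-e+\frac{c\,p}{e\,\E[b]\,F(p)}\Big\}
\end{equation}
as the target $D$ grows. The lower bound (Theorem~\ref{th:lower}) allows arbitrary messages, nonlinear tariffs and Bayes--Nash equilibrium. It assumes voluntary participation and that a vacant home gains no more than any other agent. We call mechanisms that satisfy these conditions and meet the target in expectation \emph{admissible}. Our mechanism costs $\phi^*+O(D^{-1/2})$. This rate is optimal in the worst case among prior-free admissible mechanisms that surely meet the target (Theorem~\ref{th:rate}).

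\emph{General utilities.} For concave utilities, $\phi^*$ extends to a function of the mean demand curve, and the delivery and cost guarantees hold whenever it is finite. They also hold under independent utility shocks, with weak dominance and delivery with high probability (Theorem~\ref{th:random}). Nonlinear contracts can be cheaper on particular concave populations. We therefore give a second prior-free mechanism, whose cost converges to the least admissible cost on every concave population where that cost is finite (Theorem~\ref{th:menu}).

\subsection{Related Work}

Random calling and linear rewards and penalties come from \cite{MKPV}. So does the largest calling probability that deters inflation, which is the case $v=0$ of \eqref{eq:alpha} below. Vuelvas et al.\ \cite{VRG} also limit gaming through the probability of a call. Muthirayan et al.\ \cite{MBCPK} treat smooth, uncertain utilities and obtain an inflation that vanishes with this probability. They show that the optimal report equates expected marginal utility with the retail price, which is the closest precursor of our price lottery. Astier and L\'eautier \cite{AL} show that incentive compatible peak-time rebates amount to variable critical-peak pricing.

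Satchidanandan et al.\ \cite{SRD} allow arbitrary valuations and random baselines. Their mechanism minimizes social cost in an infinitely repeated market with long-run average payoffs. Our guarantees hold for a single event and concern the aggregator's own outlay. We know of no earlier matching bounds on that outlay.

Several tools are borrowed. Representing an allocation by a random price is standard since Myerson \cite{Mye}; Devanur et al.\ \cite{DHP} study selling to buyers with the same utility form as in \cite{MKPV}. Strict incentives from random prices are due to Becker et al.\ \cite{BDM}, and learning offers from other agents' reports follows Balcan et al.\ \cite{BBHM}. Our selection step uses the classical device of opposite ordering \cite{CY}. Our menus adapt the profit participation of Madar\'asz and Prat \cite{MP}, adding a correction that restores the retail outside option.

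\section{Problem Formulation}

\begin{table}[h]
\centering
\caption{Notations}
\begin{tabular}{c|l}
\toprule
$D,\ N$ & reduction target, number of enrolled agents\\
$e,\ c$ & retail price, recruitment cost per agent and event ($\pi^e$ and $\pi^o/m$ in \cite{MKPV})\\
$\pim,\ B$ & bounds on marginal utility and on demand\\
$u_k,\ d_k,\ b_k$ & utility, demand curve and baseline of agent $k$\\
$q_k,\ s_k,\ t_k$ & consumption, schedule and net transfer of agent $k$\\
$\bar d$ & mean demand curve\\
$z=(v,p),\ \alpha$ & price pair, calling probability\\
$\phi$ & expected cost per kWh of target\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consumer Model}

Fix known constants $0<e<\pim$ and $B>0$. Let $\U$ be the set of concave nondecreasing functions $u:[0,\infty)\to\mathbb R$ that vanish at $0$, have slope at most $\pim$, and are constant on $[B,\infty)$. An agent with utility $u$ who consumes $q$ and receives the transfer $t$ has payoff $u(q)-eq+t$.

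For $p\ge0$ let $S_u(p)=\max_q\{u(q)-pq\}$, and let the \emph{demand} $d_u(p)$ be the smallest maximizer. The function $S_u$ is convex. The demand is the length of $\{q:u'(q)>p\}$. It is nonincreasing and right-continuous, takes values in $[0,B]$, vanishes at $\pim$, and determines $u$. For $p>0$ the maximizer is unique unless $d_u$ jumps at $p$. The \emph{baseline} is $b=d_u(e)$. The \emph{vacant} agent has $u\equiv0$.

The utilities $u_1,u_2,\dots$ are private and i.i.d. Their law is the \emph{population}, and $\bar d(p)=\E[d_k(p)]$. A \emph{step population} has $u(q)=\pi\min(q,\ell)$ with independent $\pi\in[0,\pim]$ and $\ell\in[0,B]$, and $\E[\ell]>0$. It is \emph{standard} if $\pi>e$ almost surely, so that $\ell=b$. Standard populations are the model of \cite{MKPV} with bounded baselines.

\subsection{Aggregator Model}

The aggregator pays $c>0$ per enrolled agent and event. Its cost per kWh is
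\[
\phi=\frac1D\,\E\Big[\sum_{k\le N}(c+t_k)\Big].
\]
The target is \emph{met} if $\sum_{k\le N}(b_k-q_k)\ge D$. This sum runs over all enrolled agents, so extra consumption by uncalled agents counts against the aggregator.

\subsection{Event Time-line}

\emph{Period 0 (Common information):} All rules are published.

\emph{Period 1 (Enrollment and reporting):} Candidates $1,2,\dots$ are enrolled in order until the aggregator stops. It decides whether to enroll $k$ before it hears from $k$. Enrolled agents may exchange messages with it.

\emph{Period 2 (Selection):} The aggregator sends instructions, possibly at random.

\emph{Period 3 (Consumption and payment):} Agents consume. Transfers depend on messages, instructions and meter readings.

\begin{remark}
In \cite{MKPV} recruitment is described as preceding the reports, but the cost analysis takes $N$ to be a stopping time of those reports. Period~1 makes this explicit. If the contract covers $m$ events, Periods 2 and 3 are repeated, and all quantities are per event.
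\end{remark}

\subsection{The Agent's Problem}

Agents maximize expected payoff. A strategy specifies both messages and consumption. Our mechanisms ask for a utility in $\U$ and later announce a scheduled consumption.

\begin{definition}
Truthful reporting is \emph{dominant} if, for every $u_k$ and every behavior of the other agents, reporting $u_k$ and following the schedule maximizes the expected payoff of an enrolled agent $k$. It is \emph{strictly dominant} if every other report gives strictly less.
\end{definition}

Our lower bounds cover a wider class. Fix a mechanism and a strategy profile. Let $W_k(u)$ be the supremum, over the strategies of an enrolled agent $k$ with utility $u$, of its expected payoff. Its \emph{gain} is $G_k(u)=W_k(u)-S_u(e)$.

\begin{definition}
The mechanism, with this profile, is \emph{admissible} for a population if:
\begin{itemize}
\item[(A1)] each enrolled agent attains $W_k(u_k)$ almost surely;
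\item[(A2)] $G_k(u_k)\ge G_k(0)\ge0$ almost surely;
\item[(A3)] $\E\sum_{k\le N}(1+q_k+|t_k|)<\infty$ and $\E\sum_{k\le N}(b_k-q_k)\ge D$.
\end{itemize}
\end{definition}

\begin{remark}
Condition (A2) formalizes the concern in \cite{MKPV} about paying agents who are on vacation. It holds automatically for any mechanism in the linear class of that paper that is truthful for all baselines, including zero. There, anyone can secure zero gain by reporting a zero baseline, and a truthful vacant agent receives nothing.
\end{remark}

\section{Fixed Prices}

We begin with one contract offered to everyone. It supplies the cost benchmark and the building block for Section~\ref{sec:learn}.

\subsection{Mechanism Definition}

Choose a fine $\eta\ge0$ and a pair $z=(v,p)$ in $Z=[0,e)\times(e,\pim]$. Put
\begin{equation}\label{eq:alpha}
\alpha=\frac{e-v}{p-v},\qquad\text{so that}\qquad \alpha p+(1-\alpha)v=e,\quad \alpha(p-e)=(1-\alpha)(e-v).
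\end{equation}

\emph{Step 1 (Contract):} Agent $k$ reports a utility with demand curve $\hat d_k$. Set $f_k=\hat d_k(v)$ and $g_k=\hat d_k(p)$. The agent will be called with probability $\alpha$. Its schedule is $s_k=g_k$ if it is called and $s_k=f_k$ otherwise.

\emph{Step 2 (Enrollment):} Let $x_k=\hat d_k(e)-\alpha g_k-(1-\alpha)f_k$, and stop at
\begin{equation}\label{eq:stop}
N=\min\Big\{n:\sum_{k\le n}x_k\ge D+B\Big\}.
\end{equation}

\emph{Step 3 (Selection):} Draw the schedules jointly, with the marginals of Step~1, so that their sum is within $B$ of its mean (Proposition~\ref{pr:couple}). If $f_k=g_k$, an independent coin decides the call. If enrollment never stops, all calls are independent.

\emph{Step 4 (Payment):} The transfer is
\[
t_k=-\eta|q_k-s_k|+
\begin{cases}
(p-e)(f_k-q_k)^+&\text{if $k$ is called},\\
-(e-v)(f_k-q_k)^+&\text{otherwise}.
\end{cases}
\]

\subsection{Agent Decisions}

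Below $f_k$, the agent faces the marginal price $p$ or $v$. By \eqref{eq:alpha} this lottery has mean $e$, so enlarging $f_k$ earns nothing.

\begin{theorem}\label{th:fixed}
For every $z\in Z$ and $\eta\ge0$, truthful reporting is dominant. Under truthful play, every gain is nonnegative, the vacant agent gains zero, no penalty or fine is paid, and the target is met whenever $N<\infty$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:fixed}.

\begin{remark}
Only three points of the demand curve are used, so concave utilities do not require high-dimensional bids here. For a standard population, $z=(0,\pim)$ with $\eta=0$ gives the prices of the baseline-only mechanism of \cite{MKPV}.
\end{remark}

\subsection{Aggregator Cost}

The expected reduction and the expected cost from one truthful agent are
\begin{equation}\label{eq:XY}
X(z)=\bar d(e)-\alpha\bar d(p)-(1-\alpha)\bar d(v),\qquad
Y(z)=c+\alpha(p-e)\big(\bar d(v)-\bar d(p)\big).
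\end{equation}
Note that $|X|\le B$ and $c\le Y\le c+eB$. Define
\[
\phi^*=\inf\{Y(z)/X(z):z\in Z,\ X(z)>0\},\qquad \inf\emptyset=\infty.
\]
For a standard population, $Y/X=p-e+c/(\alpha\E[b]F(p))$, and $\alpha$ is largest at $v=0$. This gives \eqref{eq:std}, which is finite. The minimum is attained because $F$ is upper semicontinuous.

\begin{theorem}\label{th:lower}
Consider a step population and any $D>0$.
\begin{itemize}
\item[(a)] Every admissible mechanism has $\phi\ge\phi^*$. If $\phi^*=\infty$, none exists.
\item[(b)] If the population is standard and $c\,\Prob(b>0)\le e\,\E[b]\,\Prob(b=0)$, then (a) holds with (A2) weakened to $G_k(u_k)\ge0$.
\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:lower}.

\begin{theorem}\label{th:upper}
For any population and any $z$ with $X(z)>0$, the fixed-price mechanism is admissible and
\[
\phi\le\Big(1+\frac{2B}{D}\Big)\frac{Y(z)}{X(z)}.
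\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:upper}.

\begin{remark}
For a known step population, the least admissible cost thus lies between $\phi^*$ and $(1+2B/D)\phi^*$. Every mean demand curve arises from a step population: take $\ell\equiv B$ and $\Prob(\pi>p)=\bar d(p)/B$. Hence $\phi^*$ is the best asymptotic guarantee that can be given in terms of $\bar d$ alone. It is finite exactly when some chord of $\bar d$ across $e$ passes strictly below $\bar d(e)$. In particular, it is infinite when $\bar d$ is convex.
\end{remark}

\section{Learned-Price Mechanism (LPM)}\label{sec:learn}

The best pair $z$ depends on the population, which SRBM does not need to know. We now remove this dependence.

\subsection{LPM Mechanism Definition}

Agent $k$ receives its own pair $z_k=(v_k,p_k)$, which is announced after it reports.

\emph{Step 1 (Estimation):} For $k\ge2$, define $\hat X_k,\hat Y_k$ by \eqref{eq:XY}, with $\bar d$ replaced by the average of $\hat d_1,\dots,\hat d_{k-1}$.

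\emph{Step 2 (Pricing):} With probability $1/k^2$, draw $z_k$ uniformly from $Z$. Otherwise choose $z_k$ so that $\hat X_k/\hat Y_k$ is within $1/k$ of its supremum. By right-continuity one may take the first such pair in a fixed countable list.

\emph{Step 3 (Execution):} Run the four steps of the fixed-price mechanism, using $z_k$ for agent $k$.

\subsection{Agent Decisions}

The following is our main result.

\begin{theorem}\label{th:main}
Let utilities lie in $\U$, and let agents know all the rules. LPM has these properties.
\begin{itemize}
\item[(a)] Truthful reporting is dominant for $\eta\ge0$, and strictly dominant for every $\eta>0$.
\end{itemize}
Under truthful play:
\begin{itemize}
\item[(b)] Called agents consume $d_k(p_k)$. In a standard population this is $0$ if $\pi_k\le p_k$, and $b_k$ otherwise.
\item[(c)] Uncalled agents consume $d_k(v_k)$. In a standard population this is $b_k$.
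\item[(d)] No penalty or fine is paid, every gain is nonnegative, and the vacant agent gains zero.
\item[(e)] If $\phi^*<\infty$, as it is for every standard population, then $\E[N]<\infty$, the target is met with probability one, and LPM is admissible.
\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:main}.

\begin{remark}
In SRBM, a curtailing agent with reward price $p-e$ is called with probability $e/p$. It gains $eb(1-\pi/p)$, which increases with $p$. An informed agent is therefore tempted to bid its way into a more expensive group. In LPM an agent's report affects only the prices of later agents.
\end{remark}

\subsection{Aggregator Cost}

\begin{theorem}\label{th:rate}
\begin{itemize}
\item[(a)] For every population with $\phi^*<\infty$, LPM has $\phi\le\phi^*+C/\sqrt D$ for $D\ge D_0$. The constants depend only on $e,c,B$ and an upper bound on $\phi^*$.
\item[(b)] There are $C_1,D_1>0$, depending only on $e,\pim,c,B$, such that for each $D\ge D_1$ there are two standard populations with $b\equiv B$ and the following property. If one mechanism, with one strategy profile, is admissible for both and meets the target with probability one in both, then $\phi\ge\phi^*+C_1/\sqrt D$ for at least one of them.
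\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:rate}.

Part (b) applies in particular to admissible prior-free truthful mechanisms with sure delivery. With Theorem~\ref{th:upper}, it shows that not knowing the population raises the worst-case excess cost from $O(1/D)$ to $\Theta(D^{-1/2})$.

\subsection{Uncertain Utilities}

Suppose now that agent $k$ initially knows only a law $\mu_k$ on $\U$, and that these laws are i.i.d. Its utility is drawn from $\mu_k$ and privately observed after the calls. Given the laws, the draws are independent of each other and of the calls. The target refers to the realized baselines.

Fix $\xi\in(0,1)$. Ask for $\mu_k$, and run LPM on the reported mean curves $\int d_u\,d\mu_k(u)$ with three changes. Set $\eta=0$. In the payment rule only, let $f_k$ be the essential supremum of $d_u(v_k)$ under the report. Add $\beta\sqrt n$ to the threshold in \eqref{eq:stop}, where $\beta=B\sqrt{2\ln(1/\xi)}$.

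\begin{theorem}\label{th:random}
It is dominant to report $\mu_k$ and then consume $d_{u_k}(p_k)$ if called and $d_{u_k}(v_k)$ if not. Expected gains are nonnegative. If $\phi^*<\infty$, the target is met with probability at least $1-\xi$ in each event, and $\phi\le\phi^*+C(1+\ln(1/\xi))/\sqrt D$ for $D\ge D_0$, with constants as in Theorem~\ref{th:rate}(a).
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:random}.

Here uncalled agents may pay penalties, which are offset in expectation by larger rewards.

\subsection{A Menu Mechanism for Arbitrary Concave Populations}

We return to deterministic utilities. Outside step populations, nonlinear contracts may cost less than $\phi^*$.

An \emph{item} $a=(\nu,T)$ consists of a law $\nu$ on $[0,B]$, with mean $Q$, and an expected bill $T\ge0$. Its holder gets a schedule $s\sim\nu$ and the transfer $eQ-T-2\pim|q-s|$. The holder's best choice is $q=s$, so the item is worth $\langle u,a\rangle=\int u\,d\nu-T$. Writing $[q]$ for a point mass, the \emph{retail items} are $([q],eq)$ for $0\le q\le B$.

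A \emph{rule} is a measurable assignment $u\mapsto a(u)$, defined on a set of probability one, such that for all $u,u'$ in that set
\begin{equation}\label{eq:rule}
\langle u,a(u)\rangle\ge S_u(e),\qquad \langle u,a(u)\rangle\ge\langle u,a(u')\rangle .
\end{equation}
Since $\int u\,d\nu\le S_u(e)+eQ$, the first inequality implies $0\le eQ-T\le eB$. Define
\begin{equation}\label{eq:rho}
\rho^\circ=\sup_{\text{rules}}\frac{\E[b-Q]}{c+\E[eQ-T]}\in[0,B/c],\qquad \phi^\circ=1/\rho^\circ .
\end{equation}
Agent 1 receives its preferred retail item. For $k=n+1\ge2$, proceed as follows.

\emph{Step 1 (Empirical menu):} Assign items $a_1,\dots,a_n$ to the first $n$ reports, subject to \eqref{eq:rule} among those reports, so as to maximize the sample version of the ratio in \eqref{eq:rho}. Call the maximum $\hat\rho$. Let $M$ consist of these items and all retail items.

\emph{Step 2 (Adjustment):} Put $R(a)=-Q-\hat\rho\,(eQ-T)$, $\sigma=(\ln k)^{-1/2}$ and $\omega=e/(e+\sigma)$. Replace each $a\in M$ by
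\[
\tilde a=\big(\omega\nu+(1-\omega)[B],\ \omega\,(T-\sigma R(a))\big).
\]

\emph{Step 3 (Execution):} Give agent $k$ the adjusted item that is best for its report. Let $x_k$ be its reported baseline minus its mean schedule. Stop by \eqref{eq:stop} and draw the schedules as before.

\begin{theorem}\label{th:menu}
Consider any population on $\U$.
\begin{itemize}
\item[(a)] Every admissible mechanism has $\phi\ge\phi^\circ$. If $\phi^\circ=\infty$, none exists.
\item[(b)] Truthful reporting is dominant in the menu mechanism. If $\phi^\circ<\infty$, this mechanism is admissible, meets the target with probability one, and has $\phi\to\phi^\circ$ as $D\to\infty$.
\end{itemize}
\end{theorem}
\emph{Proof:} See Appendix~\ref{ap:menu}.

\begin{remark}
For step populations, Theorems~\ref{th:lower}, \ref{th:upper} and \ref{th:menu} give $\phi^\circ=\phi^*$. If all agents share one quadratic utility with $b>0$, then $\bar d$ is convex and $\phi^*=\infty$. Yet $\phi^\circ<\infty$, as the item $([q],u(q)-S_u(e))$ with $q$ slightly below $b$ shows. We claim no convergence rate or efficient algorithm for the menu mechanism.
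\end{remark}

\section{Case Study}

We use the parameters of \cite{MKPV}: $\pi$ is uniform on $[0.3,1.3]$, $e=0.15$ and $c=0.2$, with prices in \$/kWh. With $\kappa=c/(e\E[b])\le10/3$, formula \eqref{eq:std} gives
\[
p^*=0.3+\sqrt{0.3\kappa},\qquad \phi^*=0.15+\kappa+2\sqrt{0.3\kappa}.
\]

\begin{table}[h]
\centering
\caption{Cost in \$/kWh}\label{tab:cost}
\begin{tabular}{l|ccccc}
\toprule
$\E[b]$ (kWh) & 5&4&3&2&1\\
\midrule
Baseline-only bound of \cite{MKPV}, $D\to\infty$ &1.50&1.58&1.73&2.02&2.88\\
SRBM bound of \cite{MKPV}, $D\to\infty$ &1.43&1.52&1.66&1.93&2.77\\
$\phi^*$ &0.98&1.12&1.32&1.71&2.75\\
SRBM as simulated in \cite{MKPV}, $D=100$ &0.84&0.90&1.05&1.27&1.97\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab:cost}, $\phi^*$ is below both earlier guarantees. The simulated SRBM costs are lower still, but they presume truthful reports, which are established for SRBM only under partial information. By Theorem~\ref{th:lower}, no admissible mechanism attains them. The same is true of the SRBM bound itself when recruitment is expensive: at $\kappa=2$ it equals $3.60$, while $\phi^*\approx3.70$.

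The benchmark of \cite[Thm.~2]{MKPV} is $\phi_{\min}=(1+\kappa)/\E[1/\pi]-e$. It is not a lower bound in general. Take $c=0.02$, $\E[b]=5$, $B=10$ and $D=100$. Then $\phi_{\min}\approx0.55$, while by Theorem~\ref{th:upper} the linear mechanism with $z=(0,p^*)$ and $\eta=0$ costs at most $0.43$. The derivation of $\phi_{\min}$ has every recruit curtail as often as incentives allow. When recruitment is cheap, it is better to leave expensive agents idle.

\section{Conclusion}

With sequential enrollment, self-reported baselines can be elicited from fully informed agents without a prior. In the model of \cite{MKPV}, a lottery between two prices whose mean is the retail price attains the least admissible cost asymptotically, and learning these prices costs $\Theta(D^{-1/2})$ per kWh in the worst case. For general concave populations, menus attain the least admissible cost asymptotically whenever it is finite. Risk aversion, correlated shocks and pools fixed before any report remain open.

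\appendix

\subsection{Mathematical Preliminaries}

We use three standard inequalities.
\begin{itemize}
\item Hoeffding \cite{Hoe}: a sum of $n$ independent variables, each confined to an interval of length $L$, falls below its mean by at least $s$ with probability at most $\exp(-2s^2/(nL^2))$. The upper tail obeys the same bound.
\item Dvoretzky--Kiefer--Wolfowitz (DKW) \cite{Mas}: the empirical distribution function of $n$ i.i.d.\ real variables is at uniform distance more than $s$ from the true one with probability at most $2\exp(-2ns^2)$.
\item Pinsker \cite{Tsy}: total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
\end{itemize}

\begin{proposition}\label{pr:couple}
Given laws $\nu_1,\dots,\nu_n$ on $[0,B]$, there are $s_k\sim\nu_k$ with $|\sum_k(s_k-\E s_k)|\le B$ almost surely.
\end{proposition}
\begin{proof}
We show by induction that the sum can be confined to an interval of length $B$. Suppose the partial sum is so confined, and let $h$ be its quantile function. Using extra randomization at atoms, write it as $h(U)$ with $U$ uniform. Let $h'$ be the quantile function of the next law, and take $h'(1-U)$ as the next variable. The functions $h(\cdot)$ and $h'(1-\cdot)$ move in opposite directions, each by at most $B$. Their sum therefore varies by at most $B$. An interval that contains the sum also contains its mean.
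\end{proof}

For the next result, imagine that enrollment continues forever under truthful play. Let $\mathcal F_{k-1}$ contain the types of the first $k-1$ agents and the price pairs or menus of the first $k$. Let $y_k$ be $c$ plus the expected transfer to $k$ given its type and offer. In all our mechanisms $x_k$ and $y_k$ are $\mathcal F_k$-measurable, $|x_k|\le B$, and $c\le y_k\le c+eB$.

\begin{proposition}\label{pr:stop}
Let $\rho>0$, $\beta\ge0$, and $N=\min\{n:\sum_{k\le n}x_k\ge D+B+\beta\sqrt n\}$. Put
\[
\delta_k=\E[\rho y_k-x_k\mid\mathcal F_{k-1}],\qquad \Gamma(\eps)=\sum_{k\ge1}\E(\delta_k-\eps)^+ .
\]
If $0<\eps<\rho c/2$ and $\Gamma(\eps)<\infty$, then $\E[N]<\infty$ and
\begin{equation}\label{eq:drift}
D\phi=\E\sum_{k\le N}y_k\le\frac{D+2B+\Gamma(\eps)+\beta^2/(4\eps)}{\rho-2\eps/c}.
\end{equation}
\end{proposition}
\begin{proof}
Let $N_n=\min(N,n)$. Then $\sum_{k\le N_n}x_k\le D+2B+\beta\sqrt{N_n}$, and $\beta\sqrt{N_n}\le\eps N_n+\beta^2/(4\eps)$. Since $\{N_n\ge k\}\in\mathcal F_{k-1}$,
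\[
\rho\,\E\sum_{k\le N_n}y_k=\E\sum_{k\le N_n}(x_k+\delta_k)\le D+2B+\frac{\beta^2}{4\eps}+\Gamma(\eps)+2\eps\,\E[N_n].
\]
Use $cN_n\le\sum_{k\le N_n}y_k$, rearrange, and let $n\to\infty$.
\end{proof}

\subsection{Two Intermediate Results}

\begin{proposition}\label{pr:agent}
Fix $u\in\U$ and $z\in Z$, and let $L=\alpha S_u(p)+(1-\alpha)S_u(v)$.
\begin{itemize}
\item[(a)] $L\ge S_u(e)$. For any $f\ge0$, the expected payoff before fines is at most $L$.
\item[(b)] Suppose the agent consumes $q'\le f$ when called and $q''\le f$ otherwise. Before fines, its expected transfer is $\alpha(p-e)(q''-q')$, and its expected payoff is $\alpha(u(q')-pq')+(1-\alpha)(u(q'')-vq'')$.
\end{itemize}
\end{proposition}
\begin{proof}
Convexity of $S_u$ and \eqref{eq:alpha} give $L\ge S_u(e)$. Since $(f-q)^+=\max\{0,f-q\}$, the payoffs before fines when called and when not called are at most
\[
\max\{S_u(e),\,S_u(p)+(p-e)f\}\quad\text{and}\quad\min\{S_u(e),\,S_u(v)-(e-v)f\}.
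\]
If the maximum is its first term, the average is at most $S_u(e)\le L$. Otherwise, bound the minimum by its second term. The terms in $f$ cancel by \eqref{eq:alpha}, leaving $L$. The same cancellation proves (b).
\end{proof}

\begin{proposition}\label{pr:learn}
Under LPM with $\phi^*<\infty$ and $\rho=1/\phi^*$, we have $\Gamma(\eps)\le3K^2/\eps$ for all $\eps>0$, where $K$ depends only on $e,c,B$.
\end{proposition}
\begin{proof}
Let $\Delta_n=\sup_p|n^{-1}\sum_{j\le n}d_j(p)-\bar d(p)|$. Take independent uniform $U_j$ on $[0,1]$, and put $\zeta_j=u_j'(BU_j)$, using the right derivative. Then $\Prob(\zeta_j>p\mid u_j)=d_j(p)/B$. Conditional Jensen and DKW, applied to the $\zeta_j$, give
\[
\E[\Delta_n^4]\le B^4\int_0^\infty8s^3\exp(-2ns^2)\,ds=B^4/n^2 .
\]
Because $\alpha(p-e)\le e$, we have $|\hat X_k-X|\le2\Delta_{k-1}$ and $|\hat Y_k-Y|\le2e\Delta_{k-1}$ on $Z$. Also $Y,\hat Y_k\ge c$ and $|X|\le B$. Hence
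\[
|\hat X_k/\hat Y_k-X/Y|\le2(c+eB)\Delta_{k-1}/c^2 .
\]
Now $\rho=\sup X/Y$ and $\delta_k=Y(z_k)\big(\rho-X(z_k)/Y(z_k)\big)$. Thus $0\le\delta_k\le2B(c+eB)/c$ always. When $z_k$ is not drawn uniformly,
\[
\delta_k\le(c+eB)\big(4(c+eB)\Delta_{k-1}/c^2+1/k\big).
\]
The uniform draw has probability $1/k^2$, so $\E[\delta_k^4]\le K^4/k^2$ for some $K=K(e,c,B)$. Finally, $(\delta_k-\eps)^+\le\min\{\delta_k,\delta_k^4/\eps^3\}$ yields
\[
\Gamma(\eps)\le\int_0^\infty\min\{Ks^{-1/2},\,K^4\eps^{-3}s^{-2}\}\,ds=3K^2/\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}\label{ap:fixed}

Whatever anyone reports, agent $k$ is called with probability $\alpha$. By Proposition~\ref{pr:agent}(a), its expected payoff is at most $L$. Truthful reporting followed by $q_k=s_k$ incurs no penalty or fine, and attains $L$ by Proposition~\ref{pr:agent}(b). The gain $L-S_u(e)$ is nonnegative, and is zero for $u\equiv0$. If $N<\infty$, Proposition~\ref{pr:couple} and \eqref{eq:stop} give
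\[
\sum_{k\le N}(b_k-s_k)\ge\sum_{k\le N}x_k-B\ge D.\qquad\Box
\]

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Fix a finite $\varphi$ with $0<\varphi\le\phi^*$. We show that $\phi\ge\varphi$.

\emph{A linear majorant.} Define
\[
H(p)=\varphi\,\bar d(e)+(p-e-\varphi)\,\bar d(p),\qquad 0\le p\le\pim .
\]
Since $\bar d$ is nonincreasing, $H\le0$ on $[0,e]$. For $(v,p)\in Z$, equations \eqref{eq:alpha} and \eqref{eq:XY} give
\[
\alpha H(p)+(1-\alpha)H(v)=\varphi X(z)-Y(z)+c\le c.
\]
This rearranges to $(H(p)-c)/(p-e)\le(c-H(v))/(e-v)$. Let $\lambda>0$ be the infimum of the right side over $0\le v<e$. Then
\begin{equation}\label{eq:line}
H(p)\le c+\lambda(p-e)\qquad(0\le p\le\pim).
\end{equation}
For $p>0$ the left limit $H(p-)$ satisfies the same bound. Define
\[
\chi(p,\pi)=\varphi\one\{\pi>e\}+(p-e-\varphi)\cdot
\begin{cases}\one\{p<\pi\},&p\le e+\varphi,\\ \one\{p\le\pi\},&p>e+\varphi.\end{cases}
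\]
As $\bar d(p)=\E[\ell]\,\Prob(\pi>p)$, the quantity $\E[\ell]\,\E_\pi[\chi(p,\pi)]$ equals $H(p)$ or $H(p-)$. It therefore obeys \eqref{eq:line}.

\emph{A random price.} Fix $k$ with $\Prob(N\ge k)>0$ and condition on $\{N\ge k\}$. This event is independent of the type and strategy of $k$. Put $\gamma=W_k(0)\ge0$. For $\ell>0$ define
\begin{equation}\label{eq:w}
w(\pi)=\max\Big\{\frac{W_k(\pi\min(\cdot,\ell))-\gamma}{\ell},\ \pi-e\Big\},\qquad 0\le\pi\le\pim .
\end{equation}
This is a supremum of affine functions with slopes in $[0,1]$, and $w(0)=0$. Its right derivative, completed by the value $1$ at $\pim$, is the distribution function of a random price $P_\ell\in[0,\pim]$. Thus
\[
w(\pi)=\E(\pi-P_\ell)^+,\qquad \E[P_\ell]=\pim-w(\pim)\le e.
\]
By (A2), for almost every type $(\pi,\ell)$ the first term of \eqref{eq:w} attains the maximum. Fix such a type that also satisfies (A1), and let $r=\E[\min(q_k,\ell)]/\ell$ under its strategy. Any type $(\pi',\ell)$ can copy this strategy, so $w(\pi')\ge w(\pi)+r(\pi'-\pi)$. It follows that
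\[
r=\Prob(P_\ell<\pi)+\tau\,\Prob(P_\ell=\pi)\quad\text{for some }\tau\in[0,1].
\]

\emph{The bound for one agent.} For this type, $\E[t_k]=\gamma+\ell w(\pi)-\pi\ell r+e\E[q_k]$. Also $\E[q_k]\ge\ell r$ and $b_k=\ell\one\{\pi>e\}$. Therefore
\begin{align*}
\E[\varphi(b_k-q_k)-t_k]
&\le\ell\big(\varphi\one\{\pi>e\}+(\pi-e-\varphi)r-w(\pi)\big)-\gamma\\
&=\ell\,\E\big[\varphi\one\{\pi>e\}+(P_\ell-e-\varphi)(\one\{P_\ell<\pi\}+\tau\one\{P_\ell=\pi\})\big]-\gamma\\
&\le\ell\,\E[\chi(P_\ell,\pi)]-\gamma .
\end{align*}
Average over $\pi$, which is independent of $\ell$, and use \eqref{eq:line}:
\begin{equation}\label{eq:one}
\E[\varphi(b_k-q_k)-t_k\mid\ell]\le\frac{\ell}{\E[\ell]}\big(c+\lambda(\E[P_\ell]-e)\big)-\gamma .
\end{equation}
When $\ell=0$ we have $\E[t_k]=\gamma+e\E[q_k]$, so the left side is at most $-\gamma$. Averaging over $\ell$ gives $\E[\varphi(b_k-q_k)-t_k]\le c$. Multiply by $\Prob(N\ge k)$ and sum over $k$. By (A3), $\varphi D\le D\phi$, which proves (a).

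For (b), the hypothesis makes the vacant type an atom, so $0\le\gamma<\infty$. Replace $\pi-e$ in \eqref{eq:w} by $\pi-e-\gamma/\ell$. The weaker assumption suffices for the first term to attain the maximum, and now $\E[P_\ell]\le e+\gamma/\ell$. Averaging \eqref{eq:one} gives the bound
\[
c+\gamma\big(\lambda\,\Prob(b>0)/\E[b]-1\big).
\]
In a standard population $H(0)=-e\E[b]$, so $\lambda\le c/e+\E[b]$. The hypothesis then makes the coefficient of $\gamma$ nonpositive, and we conclude as before.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

Take $\rho=X(z)/Y(z)$ and $\beta=0$ in Proposition~\ref{pr:stop}. Every $\delta_k$ is zero, so letting $\eps\downarrow0$ in \eqref{eq:drift} gives the cost bound. Admissibility follows from $\E[N]<\infty$, Theorem~\ref{th:fixed}, and the boundedness of $q_k$ and $t_k$ under truthful play.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

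The pair $z_k$ does not depend on the report of $k$. Given $z_k$, the calling probability is fixed whatever all agents report. The proof of Theorem~\ref{th:fixed} therefore applies conditionally on $z_k$. It gives dominance, (b), (c), (d), and delivery when $N<\infty$. Propositions~\ref{pr:stop} and \ref{pr:learn} give $\E[N]<\infty$ when $\phi^*<\infty$, and (e) follows.

For strictness, let $\eta>0$ and $\hat d_k\ne d_k$. By right-continuity, the two curves differ throughout some interval in $[0,\pim]$. At all but countably many prices in that interval, the true maximizer is unique. Since $z_k$ is uniform with probability $1/k^2$, with positive probability either $f_k$ is suboptimal at price $v_k$ or $g_k$ is suboptimal at price $p_k$.

Fix such a $z_k$. If the agent follows its schedule in both cases, Proposition~\ref{pr:agent}(b) gives a payoff below $L$. If it deviates, it pays a fine out of an expected payoff of at most $L$. Its best second-stage choices exist by continuity, so its best payoff is strictly below $L$. For every other $z_k$ the payoff is at most $L$. This proves (a).\hfill$\Box$

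\subsection{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

(a) Apply Propositions~\ref{pr:stop} and \ref{pr:learn} with $\beta=0$ and $\eps=D^{-1/2}$. For $D\ge(4\phi^*/c)^2$ they give
\[
\phi\le\phi^*\,\frac{1+2B/D+3K^2/\sqrt D}{1-2\phi^*/(c\sqrt D)},
\]
which is $\phi^*+O(D^{-1/2})$ with the stated dependence.

(b) We use the two-point method \cite{Tsy}. Choose units so that $B=1$. Let $b\equiv1$, and let $\pi$ equal $p_1=(e+\pim)/2$ with probability $\theta$ and $p_2=\pim$ otherwise. By \eqref{eq:std}, $\phi^*=\min\{\phi_1,\phi_2\}$, where
\[
\phi_1=p_1-e+\frac{cp_1}{e\theta},\qquad\phi_2=p_2-e+\frac{cp_2}{e}.
\]
These are equal at $\theta_0=cp_1/(cp_2+e(p_2-p_1))\in(0,1)$. The two populations have $\theta_\pm=\theta_0\pm\eps$, with $\eps$ chosen below.

\emph{Excess cost of one agent.} Fix a population and condition on $\{N\ge k\}$. For type $p_i$, let $h_i=\E(1-q_k)^+$, let $G_i$ be its gain, and let $\bar t_i$ be its expected transfer. Put $\gamma=G_k(0)$. From $1-\E[q_k]\le h_i$ we get $\bar t_i\ge G_i+(p_i-e)h_i$.

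The two types can copy each other, and the vacant agent can copy type $p_1$. Hence
\[
h_1\ge h_2,\qquad G_1\ge G_2+(p_2-p_1)h_2,\qquad G_1+p_1h_1\le e+\gamma .
\]
Since $G_2\ge\gamma\ge0$, the numbers $w_1=p_1(h_1-h_2)/e$ and $w_2=p_2h_2/e$ are nonnegative and have sum at most one. Moreover,
\begin{align*}
E_k:=\E[c+t_k-\phi^*(1-q_k)]
&\ge c+\theta(h_1-h_2)(p_1-e-\phi^*)+h_2(p_2-e-\phi^*)\\
&=c(1-w_1-w_2)+w_1\frac{e\theta}{p_1}(\phi_1-\phi^*)+w_2\frac{e}{p_2}(\phi_2-\phi^*).
\end{align*}
Every term in the last line is nonnegative. Under $\theta_+$, $\phi_2-\phi^*$ is of order $\eps$, and under $\theta_-$ so is $\phi_1-\phi^*$. Thus there is $C_2>0$ such that, for small $\eps$,
\begin{equation}\label{eq:gap}
E_k^+\ge C_2\eps(1-w_1^+),\qquad E_k^-\ge C_2\eps\,w_1^- .
\end{equation}
Each agent reduces by at most $1$, so sure delivery forces $N\ge D$. By (A3),
\begin{equation}\label{eq:sum}
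D(\phi-\phi^*)\ge\sum_k\Prob(N\ge k)E_k\ge\sum_{k\le D}E_k .
\end{equation}

\emph{The populations are hard to distinguish.} We may assume $\phi-\phi^*\le1$ in both, since otherwise the claim holds for large $D$. Expected transfers are nonnegative, so $\E[N]\le D(\phi_2+1)/c$. Let $n=\lceil AD\rceil$ with $A\ge1$, and fix $k\le D$. Markov's inequality gives $\Prob_\pm(N>n\mid\pi_k=p_i)=O(1/A)$.

The law of $(1-q_k)^+\one\{N\le n\}$ given all types depends only on the first $n$ of them, and is the same in both populations. By Pinsker's inequality, the two joint laws of the other $n-1$ types are at total variation distance $O(\eps\sqrt n)$. Therefore
\[
|h_i^+-h_i^-|=O(1/A+\eps\sqrt n),
\]
with constants depending only on $e,\pim,c$. Choose $A$ large, and then $\eps=\eps_0/\sqrt n$ with $\eps_0$ small, so that $|w_1^+-w_1^-|\le1/2$. By \eqref{eq:gap}, $E_k^++E_k^-\ge C_2\eps/2$. By \eqref{eq:sum}, the two excess costs add up to at least $C_2\eps\lfloor D\rfloor/(2D)$, which is of order $D^{-1/2}$.\hfill$\Box$

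\subsection{Proof of Theorem~\ref{th:random}}\label{ap:random}

For each realized $u$, Proposition~\ref{pr:agent}(a) bounds the payoff averaged over the call by $L$, whatever the report. A truthful report makes $f_k\ge d_u(v_k)\ge d_u(p_k)$ almost surely. By Proposition~\ref{pr:agent}(b), the stated consumption then attains $L\ge S_u(e)$, with expected transfer $\alpha(p_k-e)(d_u(v_k)-d_u(p_k))$.

Each mean curve is itself the demand curve of a member of $\U$, and $x_k,y_k$ are exactly those of LPM run on these curves. Propositions~\ref{pr:stop} and \ref{pr:learn}, with $\eps=D^{-1/2}$, give $\E[N]<\infty$ and the cost bound for large $D$. For any $D$, a smaller $\eps$ gives $\E[N]<\infty$.

Given the reports and calls, the realized reductions are independent and lie in $[-B,B]$. By Proposition~\ref{pr:couple}, their means add up to at least $D+\beta\sqrt N$. Hoeffding's inequality bounds the probability of missing the target by $\exp(-\beta^2/(2B^2))=\xi$.\hfill$\Box$

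\subsection{Proof of Theorem~\ref{th:menu}}\label{ap:menu}

(a) Condition on $\{N\ge k\}$. To a type $u$ assign the conditional law $\nu$ of $\min(q_k,B)$ and the bill $T=\E[eq_k-t_k\mid u]+W_k(0)$. The vacant agent can copy $u$, so $T\ge0$. The item is worth $W_k(u)-W_k(0)$ to $u$. Conditions (A1) and (A2) therefore give \eqref{eq:rule}. Since $Q\le\E[q_k\mid u]$ and $eQ-T\le\E[t_k\mid u]$,
\[
\E[b_k-q_k]\le\E[b-Q]\le\rho^\circ(c+\E[eQ-T])\le\rho^\circ(c+\E[t_k]).
\]
Multiply by $\Prob(N\ge k)$ and sum to obtain $D\le\rho^\circ D\phi$.

(b) \emph{The mechanism is well defined.} In Step~1 the feasible tuples form a nonempty compact set, with the weak topology on laws and $T\in[0,eB]$. This set has closed graph as a function of the reports. The objective is continuous in the items and measurable in the reports. A Borel correspondence with nonempty compact values admits a measurable maximizer of such an objective \cite[Thm.~18.19]{AB}. The same applies to Step~3. Retail items are feasible, so $0\le\hat\rho\le B/c$.

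\emph{Incentives.} Every $a\in M$ has $0\le eQ-T\le eB$. Thus $R(a)\le0$, and every adjusted bill is nonnegative. Also
\begin{equation}\label{eq:adj}
\langle u,\tilde a\rangle=\omega\big(\langle u,a\rangle+\sigma R(a)\big)+(1-\omega)u(B).
\end{equation}
For the retail item at $q$, we have $R=-q$, and the adjusted bill is $\omega(e+\sigma)q=eq$. Its adjusted value is at least $u(q)-eq$. Every agent therefore has a nonnegative gain, and the vacant agent gains zero. The chosen item then has $0\le eQ-T\le eB$, so $c\le y_k\le c+eB$. The menu is fixed before $k$ reports, and selection preserves the law of its schedule. Truthful reporting is therefore dominant.

\emph{Nearby types choose nearly as well for the aggregator.} Let $u$ choose $\tilde a$, with $a\in M$. For any $j\le n$, \eqref{eq:adj} and \eqref{eq:rule} give
\[
\langle u,a\rangle+\sigma R(a)\ge\langle u,a_j\rangle+\sigma R(a_j),\qquad\langle u_j,a_j\rangle\ge\langle u_j,a\rangle .
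\]
Adding yields $R(a)\ge R(a_j)-2\|u-u_j\|_\infty/\sigma$. The adjustment changes $Q$ and $T$ by $O(\sigma)$. Hence, for some $C_3=C_3(e,c,B)$,
\begin{equation}\label{eq:near}
R(\tilde a)\ge R(a_j)-2\|u-u_j\|_\infty/\sigma-C_3\sigma .
\end{equation}

\emph{The sample is close to the population.} Let $J=\lceil\frac12\log_2k\rceil$. Partition $\U$ by the integers $\lfloor Ju(iB/J)/(\pim B)\rfloor$, $0\le i\le J$. These start at $0$ and increase by $0$ or $1$. There are thus at most $2^J\le2\sqrt k$ cells, each of diameter at most $2\pim B/J$.

Let $\tau_k$ be the total variation distance between the true and empirical cell frequencies. Hoeffding's inequality and a union bound over sets of cells give
\[
\Prob(\tau_k>1/J)\le2^{2\sqrt k}\exp(-2(k-1)/J^2),
\]
which is summable in $k$. When $\tau_k\le1/J$, couple a fresh $u$ with a uniform index $j\le n$ so that $u$ and $u_j$ share a cell with probability at least $1-1/J$. Since $\U$ has diameter at most $\pim B$, we get $\E\|u-u_j\|_\infty\le3\pim B/J$.

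By the definition of $\hat\rho$, $n^{-1}\sum_j(b_j+R(a_j))=\hat\rho c$. Averaging \eqref{eq:near} over the coupling therefore gives, when $\tau_k\le1/J$,
\begin{equation}\label{eq:emp}
\E[\hat\rho y_k-x_k\mid\mathcal F_{k-1}]
=\hat\rho c-\E[b]-\E_u[R(\tilde a)]
\le\Big|\frac1n\sum_{j\le n}b_j-\E[b]\Big|+\frac{6\pim B}{J\sigma}+C_3\sigma .
\end{equation}
The last two terms tend to zero with $k$.

\emph{Convergence.} Fix $\eps'>0$ and a rule whose ratio exceeds $\rho^\circ-\eps'/2$. Its items at $u_1,\dots,u_n$ are almost surely feasible in Step~1. By Hoeffding's inequality, outside events of summable probability, $\hat\rho\ge\rho^\circ-\eps'$ and the first term on the right of \eqref{eq:emp} is at most $\eps'$.

Take $\rho=\rho^\circ>0$ in Proposition~\ref{pr:stop}. Then $\delta_k$ exceeds the left side of \eqref{eq:emp} by at most $(c+eB)(\rho^\circ-\hat\rho)^+$. As $\eps'$ is arbitrary, $\sum_k\Prob(\delta_k>\eps)<\infty$ for every $\eps>0$. The $\delta_k$ are uniformly bounded, so $\Gamma(\eps)<\infty$, and $\Gamma(\eps)$ does not depend on $D$.

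Proposition~\ref{pr:stop} now gives $\E[N]<\infty$. Proposition~\ref{pr:couple} gives delivery, and admissibility follows. By \eqref{eq:drift}, $\limsup_{D\to\infty}\phi\le1/(\rho^\circ-2\eps/c)$. Let $\eps\downarrow0$ and combine with (a).\hfill$\Box$

\end{document}
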